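\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Learning the entire memory kernel of a many-body quantum simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The effect of a Gaussian environment on a quantum simulator is fixed by its memory kernels, which are functions of time. For interacting many-body systems, provably efficient protocols recover only a few derivatives of these functions at $t=0$, or the parameters of a few-mode ansatz. In this paper, we show that the entire kernels can be learned. For $N$ qubits, $\widetilde O(\epsilon^{-2}\log NT)$ runs determine all kernels to precision $\epsilon$ at all lags up to $T$. This holds at any fixed coupling strength, with no ansatz, no sparsity assumption and no knowledge of the Hamiltonian coefficients. The protocol consists of single-qubit measurements at random times. A constant expected number of measurements per qubit suffices, at a cost polynomial in $T$. If the memory decays exponentially, a single run suffices and the environment is never reset. We also prove that the dependence on $N$ and $\epsilon$ is optimal up to factors of $\log(1/\epsilon)$, and that a protocol which replaces the mid-circuit measurements by unitary gates at any finite rate needs $e^{\Omega(T)}$ runs.
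\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A noise model for a quantum simulator has to describe the device over the whole duration of an experiment. When the environment has memory, such a model contains functions of time. For a Gaussian environment these are the memory kernels $K_{a,b}(t)$, whose Fourier transforms are the noise spectra. Narrow resonances, delayed reflections and slow drifts all show up in the kernels at long lags. It is therefore natural to ask whether the kernels of a large interacting device can be learned as functions.

For a few qubits there are several approaches. Process tensor tomography makes no assumption on the environment, but its cost is exponential in the number of qubits \cite{white2022}. Noise spectroscopy uses pulse sequences \cite{pazsilva2017} or correlations between repeated measurements \cite{young2012,fink2013,wang2019,jin2026}, and relies on a coupling that is purely dephasing or weak enough to be treated perturbatively. Beyond weak coupling, Ivander, Lindoy and Lee extract the spectral density from the reduced dynamics of a small system \cite{ivander2024}. Peng et al.\ prove sampling bounds for the transfer tensors of a small subsystem \cite{peng2026}, which describe its reduced dynamics and are distinct from the kernels of the environment.

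In the many-body setting, local Hamiltonians and Lindbladians can be learned from a number of samples logarithmic in the system size \cite{haah2024,franca2024,lewis2026}. Monta\~n\`a-L\'opez, Elben, Choi and Trivedi extended this to Gaussian non-Markovian noise \cite{source}. They learn the first $M$ derivatives of the kernels at $t=0$ from $e^{O(M^2\log M)}\epsilon^{-2}\log N$ samples, up to logarithms of $1/\epsilon$. A revised version of their paper also uses dynamical decoupling to learn a bounded number of pseudomodes in the vacuum. The first open problem they list is to learn kernels that a few derivatives do not determine. The difficulty is that one must then evolve for a long time. By that time the system has scrambled and has driven the environment out of its initial state, so a truncated Dyson series no longer relates the data to the kernels.

In this paper, we solve this problem. We give a protocol that learns all kernels on an arbitrary window $[-T,T]$ with essentially the sample complexity of Hamiltonian learning. We neither suppress nor simulate the back-action of the system on the environment. We measure it, and subtract it using an exact identity for Gaussian environments. The subtraction involves a matrix that may be singular, and our main observation is that it is nevertheless stable, with a constant independent of $N$ and $T$. The same identity removes the need to return the environment to equilibrium between runs. Our protocol uses mid-circuit measurements, which Ref.~\cite{source} does not need for its derivatives, and we prove that gates alone cannot do the job.

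Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:strategy} derives the reconstruction procedure, and Section~\ref{sec:samples} bounds its sample complexity. The technical lemmas are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Describing non-Markovian noise}\label{sec:model}

\subsection{Model}

We use the model of Ref.~\cite{source} and allow additional Markovian noise. A system of $N$ qubits and its environment evolve according to
\begin{align}
\dot\rho=\cL_S\rho-i[V_{SE}(t),\rho],\qquad \cL_S=\sum_j\ell_j,\qquad V_{SE}(t)=\sum_{a\in\mathcal P_{SE}}P_aA_a(t).
\end{align}
Here $\cL_S$ is an unknown time-independent Lindbladian on the system, for example $-i[H_S,\cdot\,]$. The $P_a$ are known, distinct, non-identity Pauli strings. At time $0$ the state is $\rho_S\otimes\gamma_E$ with $\rho_S$ arbitrary. The $A_a(t)$ are Hermitian bosonic fields, and in the state $\gamma_E$ they are stationary, centered and Gaussian. Classical Gaussian noise is the case in which they commute. The memory kernels are
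\begin{align}
K_{a,b}(t)=\tr\big(\gamma_EA_a(t)A_b(0)\big)=K_{b,a}(-t)^*.
\end{align}
We make two assumptions.

\emph{(A1) Locality.} Each $\ell_j$ acts on at most $k$ qubits. For each $a$ we know a set $R_a$ of at most $k$ qubits that contains the support of every $P_c$ and every $\ell_j$ overlapping $P_a$. Each qubit belongs to $R_a$ for at most $\mathfrak d$ values of $a$.

\emph{(A2) Bounded strength and smoothness.} There are known $\Lambda,\sigma\ge1$ with the following properties. The diamond norms of the $\ell_j$ acting on any one qubit sum to at most $\Lambda$. The kernels are continuous, they are smooth for $t\neq0$, and for all $a$ and all $m\geq0$,
\begin{align}\label{eq:A2}
\sup_{t\ne0}\sum_b|K^{(m)}_{a,b}(t)|\le\Lambda^{m+1}(m!)^\sigma,\qquad
\sum_b\int|K^{(m)}_{a,b}(t)|\,dt\le\Lambda^{m+1}(m!)^\sigma .
\end{align}
These bounds are needed only for $|t|$ up to the duration of a run.

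We treat $k,\mathfrak d,\sigma$ as constants, and $C,C_0,\dots$ depend only on them. Every geometrically local lattice model satisfies (A1). On a lattice one need not know which couplings are present, since $\mathcal P_{SE}$ can list all Pauli strings up to a given diameter, with $A_a=0$ for the absent ones.

For $m=0$, the second bound in Eq.~\eqref{eq:A2} is the finite-memory condition of Refs.~\cite{source,trivedi2024}. We do not require $\Lambda$ to be small, and all pairs $(a,b)$ may have nonzero kernels. Pseudomode kernels with any number of modes satisfy Eq.~\eqref{eq:A2} with $\sigma=1$, provided that their frequencies and decay rates are bounded and their couplings are summable. Taking $\sigma>1$ admits kernels whose Taylor series at $0$ says nothing about later times. Kernels that do not decay in time are covered by taking $\Lambda=O(T)$.

\subsection{The learning problem}

A \emph{run} starts from $\rho_S\otimes\gamma_E$, and the learner acts only on the system. Given $T\geq1$ and $\epsilon,\delta\in(0,1/2)$, the task is to output functions $\hat K_{a,b}$ such that, with probability at least $1-\delta$,
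\begin{align}\label{eq:goal}
\max_{a,b}\ \sup_{|t|\le T}\ |\hat K_{a,b}(t)-K_{a,b}(t)|\le\epsilon .
\end{align}
This includes the real parts, which describe the fluctuations of the environment, and the imaginary parts, which describe its response.

\section{Results}\label{sec:results}

\subsection{Learning the entire kernel}

We call the following experiment \emph{monitoring at rate $\nu$}. Each $a\in\mathcal P_{SE}$ has an independent Poisson clock of rate $\nu\in(0,1]$. When the clock rings, each qubit of $R_a$ is measured projectively in a uniformly random Pauli basis and then rotated by a uniformly random single-qubit Clifford gate. The times, bases, outcomes and gates form the \emph{record}. We take these operations to be ideal and instantaneous, like the gates in Ref.~\cite{source}. No feedback or ancillas are used.

\begin{prop}\label{prop:main}
Assume (A1) and (A2). For every $\nu\in(0,1]$, estimates satisfying Eq.~\eqref{eq:goal} with probability at least $1-\delta$ can be computed from the records of
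\begin{align}
N_S=\widetilde O\left(\frac{\Lambda^{16}}{\nu^4\epsilon^2}\log\frac{NT}{\delta}\right)
\end{align}
runs of duration $T+1$, monitored at rate $\nu$. Here $\widetilde O$ hides powers of $\log(\Lambda/\epsilon)$. The expected postprocessing time is polynomial in $N$, $T$ and $N_S$.
\end{prop}

For $\nu=1$ the number of runs is logarithmic in both the system size and the window. For $\nu=1/T$ each qubit is measured $O(1)$ times per run on average, so the simulator is left alone almost all the time. The number of runs is then still polynomial in $T$. We have not optimized the powers of $\Lambda$ or of the logarithms.

The idea is as follows. Two measurements in quick succession read out the field $A_a$ that acts on the system. For a Gaussian environment, this field is the free field plus a term that is linear in the system operators $P_c(s)$, with the kernels as coefficients. Let $G$, $U$, $V$ and $W$ be the matrices of system--system, field--system, system--field and field--field correlators. All four can be estimated from the record, and
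\begin{align}\label{eq:idea}
U=xG,\qquad V=Gy,\qquad W=K(t)+xGy ,
\end{align}
where $x$ and $y$ are built from the unknown kernels. Formally $K(t)=W-UG^{-1}V$. However, $G$ depends on the full many-body dynamics, and we have no control over its inverse. Fortunately we do not need $x$, only the product $xGy$. Finite memory bounds the rows of $x$ and the columns of $y$ in $\ell^1$. It follows that \emph{every} $\ell^1$-bounded approximate solution $g$ of $gG=U$ satisfies $gV\approx xGy$, however far it is from $x$. A linear program finds such a $g$.

Several ingredients have precedents. Relations of the type \eqref{eq:idea} are used to compute observables of an environment whose kernel is known \cite{gribben2022}. Expressions of the form $W-UG^{-1}V$ appear as improved estimators of the self-energy in impurity solvers \cite{kugler2022}. The $\ell^1$-constrained program follows the Dantzig selector \cite{candes2007} and its relatives for bias correction \cite{javanmard2014}. We process the record by multi-time classical shadows \cite{huang2020,white2023}, and we estimate derivatives with polynomial weights at random times, as in Lindbladian learning \cite{franca2024,zhou2026}.

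\subsection{Learning without resetting the environment}

Starting each run from $\gamma_E$ means switching off the coupling and waiting, which a real device may not allow. This can be avoided if the memory decays exponentially, in the sense that for a known $t_E\geq1$,
\begin{align}\label{eq:A3}
\max_a\sum_b\int_{|t|\ge L}|K_{a,b}(t)|\,dt\le\Lambda e^{-L/t_E}\qquad\text{for all }L\ge0 .
\end{align}

\begin{prop}\label{prop:single}
Assume (A1), (A2) and Eq.~\eqref{eq:A3}. Estimates satisfying Eq.~\eqref{eq:goal} with probability at least $1-\delta$ can be computed in expected polynomial time from a single record, monitored at rate $\nu$, of duration
\begin{align}
\widetilde O\left(\frac{\Lambda^{16}(T+t_E)}{\nu^4\epsilon^2}\right).
\end{align}
Here $\widetilde O$ hides powers of $\log(NT\Lambda t_E/\epsilon\delta)$. The monitoring may begin at any time, after any finite sequence of channels has been applied to the system.
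\end{prop}

In particular, taking $T=t_E\log(2\Lambda/\epsilon)$ and precision $\epsilon/4T$ gives every noise spectrum $\int K_{a,b}(t)e^{i\omega t}dt$ to precision $\epsilon$, uniformly in $\omega$.

\subsection{Lower bounds}

The next two results concern protocols that estimate all $K_{a,b}(T)$ to precision $\epsilon$, with probability at least $2/3$, for every model with $k=1$, $\mathfrak d=3$, $\sigma=2$ and $\Lambda=\Lambda_0$. Here $\Lambda_0$ and $\epsilon_0$ are absolute constants.

\begin{prop}\label{prop:lower}
Let $N\ge8$, $T'\ge T\ge4$ and $\epsilon\le\epsilon_0$. If such a protocol uses $N_S$ runs of duration at most $T'$, then
\begin{align}
N_S\,(T'-T+1)=\Omega(\epsilon^{-2}\log N).
\end{align}
This holds even with ancillas, adaptivity and arbitrary operations during the runs.
\end{prop}

For fixed $\Lambda$ and $\nu=1$, Proposition~\ref{prop:main} is therefore optimal among protocols with the same run duration, up to factors of $\log T$ and $\log(1/\epsilon)$.

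\begin{prop}\label{prop:gates}
Let $N=1$, $T\geq4$, $\epsilon=\epsilon_0$ and $\Gamma>0$. Suppose that each run consists of a state preparation, instantaneous single-qubit unitary gates and a final measurement, with at most $\Gamma T$ gates before time $T$. The runs may have any duration and may be chosen adaptively. Then $N_S=\Omega(e^{cT})$, where $c>0$ depends only on $\Gamma$.
\end{prop}

The derivative-learning protocol of Ref.~\cite{source} uses one layer of gates per run. No better choice of gates or postprocessing can make a protocol of that form efficient at long lags. By Proposition~\ref{prop:main}, $O(1)$ mid-circuit measurements per run reduce the cost from exponential to polynomial in $T$.

\section{Measurement strategy}\label{sec:strategy}

\subsection{Notation and preliminaries}

We prove Propositions~\ref{prop:main} and \ref{prop:single} together. Fix a time $\tau\geq0$ after which the system is monitored, and a complex function $\Psi$ of the record before $\tau$ with $|\Psi|\le1$. For Proposition~\ref{prop:main} the reader may set $\tau=0$ and $\Psi=1$.

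Let $\cO_1,\dots,\cO_n$ be linear maps on system operators, and let $t_1,\dots,t_n$ be distinct times. The correlator $\av{\cO_1(t_1)\cdots\cO_n(t_n)}$ is defined as follows. Insert each $\cO_i$ into the monitored evolution at time $t_i$, sum over measurement outcomes with weight $\Psi$, and average over the clocks and settings. Then take the full trace at a time $t_{\rm end}$ later than $\tau$ and all $t_i$. The result does not depend on $t_{\rm end}$, and $\av{1}=\E\Psi$. For fixed clock times, the evolution between insertions is a channel that writes the outcomes into a classical register, and $\Psi$ is an operator of norm at most one on that register. Hence
\begin{align}\label{eq:norm}
|\av{\cO_1(t_1)\cdots\cO_n(t_n)}|\le\prod_i\|\cO_i\|_\diamond .
\end{align}
This is our only a priori bound on the many-body dynamics. In particular we use no Lieb--Robinson bound.

On average, a ring of clock $a$ applies the channel $\mathcal D_a$ that completely depolarizes $R_a$. After time $\tau$, the averaging therefore replaces $\cL_S$ by
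\begin{align}
\cL=\cL_S+\nu\sum_a(\mathcal D_a-\id).
\end{align}
The disturbance due to the measurements is thus one more local term of the system generator. Our identities hold for any such generator, which is why all regions can be probed in the same run.

Let $\mu$ range over the pairs $aL$ and $aR$ with $a\in\mathcal P_{SE}$. Define $\cQ_{aL}\rho=-iP_a\rho$ and $\cQ_{aR}\rho=i\rho P_a$, which have diamond norm one. For $t>0$ and $\ast\in\{L,R\}$ put
\begin{align}\label{eq:D}
D_{a\ast,bL}(t)=K_{a,b}(t),\qquad D_{a\ast,bR}(t)=\overline{K_{a,b}(t)},\qquad D_{\mu,\mu'}(-t)=D_{\mu',\mu}(t).
\end{align}
Then $\sum_{\mu'}|D^{(m)}_{a\ast,\mu'}(t)|=2\sum_b|K^{(m)}_{a,b}(t)|$ for all $t\ne0$.

We extend correlators multilinearly to expressions $X=c+\sum_\mu\int f_\mu(s)\cQ_\mu(s)\,ds$, where each $\cQ_\mu(s)$ is inserted at its own time $s$. Writing $\|X\|=|c|+\sum_\mu\int|f_\mu|$, Eq.~\eqref{eq:norm} gives
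\begin{align}\label{eq:mass}
|\av{XY}|\le\|X\|\,\|Y\| .
\end{align}
The main examples are
\begin{align}\label{eq:Phi}
\Phi^{(m)}_\mu(t)=\sum_{\mu'}\int_0^{t_{\rm end}}D^{(m)}_{\mu,\mu'}(t-s)\,\cQ_{\mu'}(s)\,ds,\qquad
\|\Phi^{(m)}_\mu(t)\|\le2\Lambda^{m+1}(m!)^\sigma .
\end{align}
Derivatives of $D$ are always taken away from $0$.

Correlators are as smooth at late times as at early times.

\begin{lemma}[Regularity]\label{lem:reg}
Let each $\cO_i$ act on at most $k$ qubits and have diamond norm at most one. On the region $\tau<t_1<\dots<t_n<t_{\rm end}$, every partial derivative of order $m\geq1$ of $\av{\cO_1(t_1)\cdots\cO_n(t_n)}$ has modulus at most $(C_0\Lambda m^{\sigma+1})^m$, where $C_0\geq1$. In particular, all derivatives extend continuously to the closure of the region.
\end{lemma}

\subsection{Reading out the environment}

Let $\cU\rho=E\rho F$, where $E$ and $F$ are independent uniformly random Pauli strings on $R_a$. We define the \emph{probe} $\sA_a(t)$ as a derivative with respect to the delay between two insertions:
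\begin{align}\label{eq:probe}
\av{\sA_a(t)\cdots}=-\partial_v\,\E_{\cU}\av{(\cU\cQ_{aL})(t+v)\ \cU(t)\cdots}\Big|_{v=0^+}.
\end{align}
Fix a time $t_0\ge\tau$ and a lag $t>0$.

\begin{lemma}[Exact identities]\label{lem:exact}
There are numbers $\kappa_a$, determined by $\cL_S$ and with $|\kappa_a|\le k\Lambda$, such that the following holds. Let $X_a=\kappa_a+\Phi^{(0)}_{aL}(t_0+t)$ and $Y_b=\kappa_b+\Phi^{(0)}_{bL}(t_0)$, with the integrals restricted to $[0,t_0+t]$. Then for all $s\in(\tau,t_0+t)$ with $s\neq t_0$,
\begin{align}
\av{\sA_a(t_0+t)\,\cQ_\mu(s)}&=\av{X_a\,\cQ_\mu(s)},\label{eq:ex1}\\
\av{\cQ_\mu(s)\,\sA_b(t_0)}&=\av{\cQ_\mu(s)\,Y_b},\label{eq:ex2}\\
\av{\sA_a(t_0+t)\,\sA_b(t_0)}&=K_{a,b}(t)\av{1}+\av{X_aY_b}.\label{eq:ex3}
\end{align}
\end{lemma}

The term $\av{X_aY_b}$ is the back-action. At strong coupling it can be as large as the kernel itself.

\subsection{Reduction to finite matrices}

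Fix an integer $M\geq3$ and set
\begin{align}
h=\frac{1}{16e^2C_0\Lambda M^\sigma},\qquad B=(k+6)\Lambda .
\end{align}
Divide $[\tau,t_0+t]$ into at most $(t_0+t-\tau)/h+2$ intervals $I$ of length at most $h$, with $t_0$ among the endpoints. Let $s_I$ be the midpoint of $I$. Define $Z_0=1$ and, for $p=(\mu,I,m)$ with $0\le m<M$,
\begin{align}
Z_p=\frac1{|I|}\int_I\Big(\frac{s-s_I}{h}\Big)^m\cQ_\mu(s)\,ds .
\end{align}
Thus $\|Z_p\|\le1$. The four matrices in Eq.~\eqref{eq:idea} are
\begin{align}\label{eq:matrices}
G_{pq}=\av{Z_pZ_q},\quad U_{aq}=\av{\sA_a(t_0+t)Z_q},\quad V_{pb}=\av{Z_p\sA_b(t_0)},\quad W_{ab}=\av{\sA_a(t_0+t)\sA_b(t_0)}.
\end{align}
In $U$ and $V$, the probe derivative is taken before the integral over $s$. We write $\|\cdot\|_{\max}$ for the largest modulus of an entry.

\begin{lemma}[Factorization]\label{lem:fact}
There are matrices $x$ and $y$, independent of $\Psi$ and unchanged when all times are shifted together, such that the rows of $x$ and the columns of $y$ have $\ell^1$ norm at most $B$, and
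\begin{align}
\|U-xG\|_{\max}\le\beta,\qquad\|V-Gy\|_{\max}\le\beta,\qquad\|W-K(t)\av1-xV\|_{\max}\le B\beta .
\end{align}
Here $\beta=2\Lambda e^{-M}$ if $\tau=0$. For $\tau>0$, under Eq.~\eqref{eq:A3}, one can take $\beta=2\Lambda(e^{-M}+e^{-(t_0-\tau)/t_E})$.
\end{lemma}

\subsection{Removing the back-action}\label{sec:LP}

Suppose we have estimates $\bar G,\bar U,\bar V,\bar W$ and a tolerance $\eta$. For each $a$, we find any complex vector $(g_{ap})_p$ such that
\begin{align}\label{eq:LP}
\sum_p\big(|\mathrm{Re}\,g_{ap}|+|\mathrm{Im}\,g_{ap}|\big)\le2B,\qquad
|\mathrm{Re}(\bar U-g\bar G)_{aq}|\le\eta,\quad|\mathrm{Im}(\bar U-g\bar G)_{aq}|\le\eta\quad\text{for all }q .
\end{align}
This is a linear feasibility problem. Our estimate is
\begin{align}\label{eq:Khat}
\hat K(t)=\bar W-g\bar V .
\end{align}

\begin{lemma}[Stability]\label{lem:stab}
Suppose that the rows of $x$ and the columns of $y$ have $\ell^1$ norm at most $B$, and that all entries of the three residuals
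\begin{align}\label{eq:res}
\bar U-x\bar G,\qquad\bar V-\bar Gy,\qquad\bar W-K(t)-x\bar V
\end{align}
have modulus at most $\eta$. Then Eq.~\eqref{eq:LP} has a solution, and every solution gives $\|\hat K(t)-K(t)\|_{\max}\le7B\eta$.
\end{lemma}

\begin{proof}
The matrix $g=x$ is a solution. For any solution $g$,
\begin{align}
\hat K(t)-K(t)=\big(\bar W-K(t)-x\bar V\big)+(x-g)(\bar V-\bar Gy)+(x\bar G-\bar U)y+(\bar U-g\bar G)y .
\end{align}
The entries of the four terms are bounded by $\eta$, $3B\eta$, $B\eta$ and $2B\eta$, respectively.
\end{proof}

Neither the size of $\bar G$ nor its condition number enters this bound. Each lag is also treated separately, so errors do not propagate from one lag to the next.

\section{Sample complexity analysis}\label{sec:samples}

Let $\cF_\tau$ denote the record before time $\tau$.

\begin{lemma}[Estimators]\label{lem:est}
For each entry $\Theta$ of $G$, $U$, $V$ or $W$ there is an efficiently computable function $\hat\Theta$ of the record in $[\tau,t_0+t+1]$, independent of $\Psi$, such that
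\begin{align}
|\E(\Psi\hat\Theta)-\Theta|\le\beta':=M^{16}h^{-2}e^{-M},\qquad
\E\big(|\hat\Theta|^2\,\big|\,\cF_\tau\big)\le v_*:=C\nu^{-4}M^{32}h^{-12}.
\end{align}
\end{lemma}

\begin{lemma}[Truncated averages]\label{lem:conc}
Let $\xi_1,\dots,\xi_n$ be complex random variables adapted to a filtration $(\mathcal G_r)$, with $\E(|\xi_r|^2|\mathcal G_{r-1})\le v_*$. Let $\bar\xi$ be their average after replacing by zero all values of modulus above $2v_*/\eta'$. Then
\begin{align}
\Pr\Big(\Big|\bar\xi-\frac1n\sum_r\E(\xi_r|\mathcal G_{r-1})\Big|>\eta'\Big)\le4\exp\Big(-\frac{n\eta'^2}{43v_*}\Big).
\end{align}
\end{lemma}

\begin{proof}
Truncation changes each conditional mean by at most $\eta'/2$. By Freedman's inequality \cite{freedman1975}, a real martingale started at $0$, with increments at most $R$ and total conditional variance at most $nv_*$, exceeds $z$ with probability at most $\exp[-z^2/2(nv_*+Rz/3)]$. Apply this with $R=4v_*/\eta'$ and $z=n\eta'/4$ to both signs of the real and imaginary parts of the centered truncated sum.
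\end{proof}

In both proofs below we set $\eta=\epsilon/14B$ and $\eta'=\eta/4B$. We evaluate Eq.~\eqref{eq:Khat} on a grid of lags in $(0,T]$ with spacing $\Theta(\epsilon/\Lambda^2)$ and at most $\epsilon/2\Lambda^2$. We extend the result to $[0,T]$ by the nearest grid point, and to negative lags by $K_{a,b}(-t)=K_{b,a}(t)^*$. Since $|K'_{a,b}|\le\Lambda^2$, Lemma~\ref{lem:stab} gives Eq.~\eqref{eq:goal} as soon as the residuals \eqref{eq:res} are at most $\eta$ for every lag in the grid.

Let $\hat\Delta$ be any entry of a residual \eqref{eq:res}, formed from the estimators $\hat\Theta$ of Lemma~\ref{lem:est} in place of the averages. Lemmas~\ref{lem:fact} and \ref{lem:est} give
\begin{align}\label{eq:bias}
|\E(\Psi\hat\Delta)|\le\beta_*:=B\beta+2B\beta' .
\end{align}
Also, changing every entry of the four matrices by at most $\eta'$ changes every residual by at most $(1+B)\eta'\le\eta/2$.

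\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $\tau=t_0=0$ and $\Psi=1$. Then $\beta_*\le\mathrm{poly}(\Lambda,M)e^{-M}$, so $\beta_*\le\eta/2$ for some $M=O(\log(\Lambda/\epsilon))$. Let $\bar G,\bar U,\bar V,\bar W$ be the truncated averages of the estimators over $n$ runs. The number $J$ of matrix entries, counted over all lags, is $\mathrm{poly}(N,T,\Lambda,1/\epsilon)$. By Lemma~\ref{lem:conc}, all of them are within $\eta'$ of their means with probability at least $1-\delta/2$ when
\begin{align}\label{eq:n}
n=\Big\lceil\frac{43v_*}{\eta'^2}\log\frac{8J}\delta\Big\rceil=O\Big(\frac{\Lambda^{16}M^{32+12\sigma}}{\nu^4\epsilon^2}\log\frac J\delta\Big).
\end{align}
In that event every residual is at most $\beta_*+\eta/2\le\eta$. The postprocessing consists of evaluating the estimators and solving polynomially many linear programs of polynomial size.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
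Cut the record into $n$ consecutive blocks of length $Mt_E+T+1$. In the block starting at $\tau_r$, take $\tau=\tau_r$ and $t_0=\tau_r+Mt_E$, and use a translate of one fixed partition. The matrices $x$ and $y$ are then the same in all blocks, and again $\beta_*\le\mathrm{poly}(\Lambda,M)e^{-M}$.

Let $\hat\Delta_r$ be a given residual entry formed from block $r$. In Eq.~\eqref{eq:bias}, choose $\Psi$ to be the conjugate phase of $\E(\hat\Delta_r|\cF_{\tau_r})$. This gives $\E|\E(\hat\Delta_r|\cF_{\tau_r})|\le\beta_*$. By Markov's inequality,
\begin{align}\label{eq:markov}
\Pr\Big(\Big|\frac1n\sum_r\E(\hat\Delta_r|\cF_{\tau_r})\Big|>\frac\eta2\Big)\le\frac{2\beta_*}\eta .
\end{align}
The number of entries is now $J=\mathrm{poly}(N,T,\Lambda,t_E,M,1/\epsilon)$. Hence $2J\beta_*/\eta\le\delta/2$ for some $M=O(\log(NT\Lambda t_E/\epsilon\delta))$, and with probability at least $1-\delta/2$ none of the events \eqref{eq:markov} occurs.

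Take $n$ as in Eq.~\eqref{eq:n}. By Lemma~\ref{lem:conc}, with probability at least $1-\delta/2$ every truncated average is within $\eta'$ of the average of its conditional means. When both statements hold, every residual is at most $\eta$. The record has duration $n(Mt_E+T+1)$.
\end{proof}

The second proof does not assume that the system equilibrates. The matrices $\bar G,\bar U,\bar V,\bar W$ may stay random. Only the residuals have to be small.

Infinite smoothness is not essential either. Suppose $\Lambda$ is fixed and Eq.~\eqref{eq:A2} holds only for $m\le M_0$, where $M_0\ge3$. Each factor $e^{-M}$ in Lemmas~\ref{lem:fact} and \ref{lem:est} bounds a Taylor remainder proportional to $h^M$. Running the first proof with $M=M_0$ and $h=\Theta(\epsilon^{1/(M_0-2)})$ therefore gives $N_S=\widetilde O(\nu^{-4}\epsilon^{-2-12/(M_0-2)}\log(NT/\delta))$.

\section{Conclusion and outlook}

We have shown that the memory kernels of a many-body simulator can be learned as functions of time, at strong coupling and at arbitrarily long lags. The number of runs is essentially the one needed to learn a Hamiltonian. The back-action of the system, which obstructs perturbative methods, can be measured in the same experiment and subtracted stably. Mid-circuit measurements make this possible, while gates at any finite rate do not.

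Several questions remain. Our polynomial and logarithmic factors are large, and we have not tested the protocol numerically. We have assumed ideal measurements that can follow each other arbitrarily closely, and it would be useful to allow a dead time and readout errors. The single-run bound is proportional to $(T+t_E)\epsilon^{-2}$, whereas our lower bound is additive in $T$ and $\epsilon^{-2}$. Finally, Lemma~\ref{lem:exact} rests on Wick's theorem. It may have a fermionic analogue, but non-Gaussian environments will need another idea.

\appendix

\section{Learning the kernels}\label{app:upper}

\subsection{Differentiating correlators}

Let $\av{\cdots}_0$ be the correlator with $V_{SE}=0$, which involves only the system. We have $-i[V_{SE}(s),\cdot\,]=\sum_\mu\cQ_\mu\mathcal A_\mu(s)$, where $\mathcal A_{aL}(s)$ and $\mathcal A_{aR}(s)$ multiply by $A_a(s)$ from the left and from the right. The time-ordered contraction of $\mathcal A_\mu(s)$ and $\mathcal A_{\mu'}(s')$ in $\gamma_E$ is $D_{\mu,\mu'}(s-s')$. The Dyson series and Wick's theorem then give the influence-functional expansion \cite{feynman1963}
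\begin{align}\label{eq:wick}
\av{\cdots}=\sum_{j\geq0}\frac1{2^jj!}\Big\langle\cdots\Big(\sum_{\mu,\mu'}\int_{[0,t_{\rm end}]^2}D_{\mu,\mu'}(s-s')\,\cQ_\mu(s)\cQ_{\mu'}(s')\,ds\,ds'\Big)^j\Big\rangle_0 .
\end{align}
The $j$th term is $O(c^j/j!)$ for some $c$ depending on $N$, $\Lambda$ and $t_{\rm end}$, so the series converges at every coupling strength. We use it only to derive identities, and $c$ never enters a bound.

\begin{lemma}\label{lem:rule}
Let $\tau<t_1<\dots<t_n<t_{\rm end}$, and let $\Xi$ be a product of factors $\Phi^{(m)}_\mu(t_l)$ with $1\le l\le n$. The derivative of $\av{\cO_1(t_1)\cdots\cO_n(t_n)\,\Xi}$ with respect to $t_i$ is the sum of the correlators obtained by the following operations.
\begin{enumerate}
\item[(a)] Replace $\cO_i$ by $[\cO_i,\cL]$.
\item[(b)] For each $\mu$, replace $\cO_i$ by $[\cO_i,\cQ_\mu]$ and append the factor $\Phi^{(0)}_\mu(t_i)$.
\item[(c)] For each factor $\Phi^{(m)}_\mu(t_i)$, replace $m$ by $m+1$.
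\item[(d)] For each factor $\Phi^{(m)}_\mu(t_l)$, delete it and replace $\cO_i$ by
\[
\sum_{\mu'}\Big(D^{(m)}_{\mu,\mu'}(t_l-t_i+0)\,\cO_i\cQ_{\mu'}-D^{(m)}_{\mu,\mu'}(t_l-t_i-0)\,\cQ_{\mu'}\cO_i\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the $j$th term of Eq.~\eqref{eq:wick}. It is an integral over the $2j$ Wick variables and over one variable for each factor of $\Xi$. As a function of $t_i$, the integrand is smooth except for a jump whenever $t_i$ crosses an integration variable $s$. The one-sided limits of $D^{(m)}$ at $0$ exist because $D^{(m+1)}$ is bounded. By the Leibniz rule, the derivative of the integral is the integral of the derivative plus the jumps.

Between jumps, $t_i$ appears in the product $e^{(t'-t_i)\cL}\cO_ie^{(t_i-t'')\cL}$, where $t''<t_i<t'$ are the neighboring times. This gives (a). It also appears in the weights $D^{(m)}(t_i-s)$, which gives (c).

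When $t_i$ increases through $s$, the product $\cQ\,\cO_i$ becomes $\cO_i\cQ$. If $s$ belongs to a factor of $\Xi$, this jump gives (d). If $s$ is a Wick variable, the jump is $[\cO_i,\cQ_\mu]$, and the integral over the variable paired with $s$ is $\Phi^{(0)}_\mu(t_i)$. By the symmetry in Eq.~\eqref{eq:D} all $2j$ Wick variables contribute equally, and $2j/(2^jj!)=1/(2^{j-1}(j-1)!)$. Summing over $j$ gives (b). The differentiated series converges uniformly, which justifies differentiating term by term.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}

We apply Lemma~\ref{lem:rule} $m$ times. For $l\ne i$, operation (d) produces a commutator $[\cO_i,\cQ_{\mu'}]$ multiplied by a scalar factor $D^{(m')}_{\mu,\mu'}(t_l-t_i)$. Later derivatives can act on this scalar, so we add an operation (e), which raises its order $m'$ by one, up to a sign. In (a) we expand $\cL$ into its local terms, and in (d) we expand the sum over $\mu'$. Each step then enlarges one support by at most $k$ qubits. Before any of the $m$ steps, every inserted map acts on at most $km$ qubits.

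Call a \emph{history} the list of which operation is applied to which factor at each step, without the values of the summed indices. Before any step there are at most $m-1$ factors, and each admits at most two operations. Together with (a) and (b) this gives at most $2m$ choices per step, so there are at most $(2m)^m$ histories.

Fix a history and the times. Bound the final correlator using Eqs.~\eqref{eq:norm} and \eqref{eq:Phi} and the submultiplicativity of the diamond norm. Then sum over the indices, from the last created to the first. Maps with disjoint supports commute, so we have the following bounds, uniformly in the earlier indices.
\begin{itemize}
\item A step (a) contributes at most $2km(\Lambda+\mathfrak d)$.
\item The sum over $\mu$ in a step (b) contributes at most $4km\mathfrak d$.
\item The factor created by a step (b) either survives or is deleted by a step (d). Suppose that it, together with the scalar it may become, is hit by $m'$ steps (c) or (e). It then contributes at most $4\Lambda^{m'+1}(m'!)^\sigma$. This follows from Eq.~\eqref{eq:Phi} if it survives, and from the first bound in Eq.~\eqref{eq:A2}, applied to the sum over $\mu'$, if it is deleted.
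\end{itemize}
The number of steps (a) plus the sum of $m'+1$ over all factors is at most $m$. Since $m'!\le m^{m'}$ and $\sigma\ge1$, each history contributes at most $(C\Lambda m^\sigma)^m$. Multiplying by $(2m)^m$ proves the bound. Each derivative is then Lipschitz on a convex region, so it extends continuously to the closure. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}

For a linear map $\mathcal X$ on system operators, let $\Pi_a(\mathcal X)=-\E_{\cU}\,\cU\cQ_{aL}\mathcal X\cU$. Suppose $\mathcal X\rho=P\rho P'$ for Pauli strings $P,P'$. The average over $\cU$ vanishes unless both $P_aP$ and $P'$ act trivially on $R_a$, in which case $\Pi_a(\mathcal X)\rho=iP_aP\rho P'$. Expanding a general map in this basis, we draw three conclusions.
\begin{itemize}
\item If $\mathcal X$ acts trivially on the support of $P_a$, then $\Pi_a(\mathcal X)=0$.
\item If $\mathcal X$ is supported in $R_a$, then $\Pi_a(\mathcal X)=c\,\id$, where $c$ is $i$ times the coefficient of $\rho\mapsto P_a\rho$ in $\mathcal X$. Moreover $|c|\le\|\mathcal X\|_\diamond$.
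\item If $\mathcal X$ is a combination of maps $\rho\mapsto P\rho P$, then $\Pi_a(\mathcal X)=0$. This covers every $\mathcal D_c$.
\end{itemize}
By (A1), each $\ell_j$ and each $\cQ_\mu$ falls under one of the first two cases. Therefore
\begin{align}\label{eq:Pi}
\Pi_a(\id)=0,\qquad\Pi_a(\cQ_\mu)=\delta_{\mu,aL}\,\id,\qquad\Pi_a(\cL)=\kappa_a\,\id\quad\text{with }|\kappa_a|\le k\Lambda .
\end{align}

Now apply Lemma~\ref{lem:rule} to the later insertion in Eq.~\eqref{eq:probe} and let $v\to0^+$. The two insertions merge, and a commutator with $\mathcal X$ becomes
\begin{align}
-\E_{\cU}[\cU\cQ_{aL},\mathcal X]\,\cU=\Pi_a(\mathcal X)-\mathcal X\,\Pi_a(\id)=\Pi_a(\mathcal X).
\end{align}
By Eq.~\eqref{eq:Pi}, operation (a) gives $\kappa_a$ and operation (b) gives $\Phi^{(0)}_{aL}$ at the time of the probe. If no factor $\Phi$ is present, there are no other terms. This proves Eqs.~\eqref{eq:ex1} and \eqref{eq:ex2}, with integrals up to $t_{\rm end}$.

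For Eq.~\eqref{eq:ex3}, Lemma~\ref{lem:reg} allows us to take the two derivatives and limits one after the other. The earlier probe becomes $Y_b$, as above. For the later probe, (a) and (b) give $\av{X_aY_b}$. In addition, (d) now acts on the factor $\Phi^{(0)}_{bL}(t_0)$ in $Y_b$. It deletes this factor and leaves the insertion
\begin{align}
\sum_{\mu'}D_{bL,\mu'}(-t)\,\Pi_a(\cQ_{\mu'})=D_{aL,bL}(t)\,\id=K_{a,b}(t)\,\id .
\end{align}
The case $t_0=\tau$ follows by continuity. Finally, the left-hand sides of the three identities do not depend on $t_{\rm end}$, so we may let $t_{\rm end}$ decrease to $t_0+t$. \qed

\subsection{Proof of Lemma~\ref{lem:fact}}

Set $x_{a0}=\kappa_a$ and $y_{0b}=\kappa_b$. For $p=(\mu,I,m)$ set
\begin{align}
x_{ap}=|I|\frac{(-h)^m}{m!}D^{(m)}_{aL,\mu}(t_0+t-s_I),\qquad y_{pb}=|I|\frac{(-h)^m}{m!}D^{(m)}_{bL,\mu}(t_0-s_I).
\end{align}
These depend only on time differences. The sum $\sum_px_{ap}Z_p$ is obtained from $X_a$ by dropping the integral over $[0,\tau]$ and replacing the weight on each $I$ by its Taylor polynomial of degree $M-1$. The same holds for $Y_b$. Since $t_0$ is an endpoint, the weights are smooth inside each $I$.

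For a smooth function $f$ on $I$ with Taylor polynomial $f_{M-1}$ at $s_I$, we have
\begin{align}
|I|\,|f(s_I)|\le\int_I|f|+h\int_I|f'|,\qquad\int_I|f-f_{M-1}|\le h^M\int_I|f^{(M)}| .
\end{align}
Also $h^m\Lambda^m(m!)^\sigma\le(h\Lambda M^\sigma)^m\le e^{-m}$ for $m\le M$. The first inequality and Eq.~\eqref{eq:A2} give
\begin{align}
\sum_p|x_{ap}|\le k\Lambda+2\Lambda\sum_{m\ge0}\frac{e^{-m}+e^{-m-1}}{m!}\le B .
\end{align}
The second bounds the total Taylor remainder by $2\Lambda e^{-M}$. The dropped integral is absent if $\tau=0$. Otherwise it has norm at most $2\Lambda e^{-(t_0-\tau)/t_E}$ by Eq.~\eqref{eq:A3}. Hence $\|X_a-\sum_px_{ap}Z_p\|\le\beta$. The same two bounds hold for $y$ and $Y_b$.

By Lemma~\ref{lem:exact}, $U_{aq}=\av{X_aZ_q}$, $V_{pb}=\av{Z_pY_b}$ and $W_{ab}=K_{a,b}(t)\av1+\av{X_aY_b}$. The three claims now follow from Eq.~\eqref{eq:mass}, because $\|Z_p\|\le1$ and $\|Y_b\|\le B$. \qed

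\subsection{Proof of Lemma~\ref{lem:est}}

\emph{Insertions from the record.} Label the result of a ring of clock $a$ by $z=(\phi,\psi)$. Here $\phi=\bigotimes_i\phi_i$ is the observed product of Pauli eigenprojectors on $R_a$, and $\psi=\bigotimes_i\psi_i$ is the product state left by the Clifford gates. With $r=|R_a|$, the corresponding operation, including the probability of the random settings, is
\begin{align}
\mathcal M_z(\rho)=18^{-r}\,\psi\otimes\tr_{R_a}(\phi\rho),\qquad\sum_z\mathcal M_z=\mathcal D_a .
\end{align}
Write $\tilde\phi=\bigotimes_i(3\phi_i-1)$, and similarly $\tilde\psi$. Every operator $S$ on $R_a$ satisfies $S=3^{-r}\sum_\phi\tr(\phi S)\tilde\phi=3^{-r}\sum_\psi\tr(\tilde\psi S)\psi$, as one checks on Pauli strings. Hence every map $\cO$ on $R_a$ can be written as
\begin{align}
\cO=\sum_z\omega_{\cO}(z)\mathcal M_z,\qquad\omega_{\cO}(z)=2^r\,\tr\big[\tilde\psi\,\cO(\tilde\phi)\big],\qquad|\omega_{\cO}(z)|\le12^k\|\cO\|_\diamond .
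\end{align}

Let $\cO_i$ act on $R_{a_i}$ for $i=1,\dots,n$, and let $F(t_1,\dots,t_n)=\av{\cO_1(t_1)\cdots\cO_n(t_n)}$. For a bounded, compactly supported function $f$ of ordered times after $\tau$, define
\begin{align}\label{eq:Sf}
S_f=\nu^{-n}\sum_{e_1,\dots,e_n}f(t_{e_1},\dots,t_{e_n})\prod_i\omega_{\cO_i}(z_{e_i}).
\end{align}
The sum is over distinct rings, where $e_i$ is a ring of clock $a_i$ with time $t_{e_i}$ and result $z_{e_i}$.

For fixed clock times, summing over results turns the selected rings into the maps $\cO_i$ and the other rings after $\tau$ into the channels $\mathcal D_a$. We then use the multivariate Mecke equation \cite[Theorem 4.4]{last2017}. It states that the expected sum of a function over distinct $n$-tuples of points of a Poisson process equals the integral, against the $n$-fold intensity measure, of the expectation of that function with those $n$ points added to the process. Thus
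\begin{align}\label{eq:mecke}
\E(\Psi S_f)=\int fF\,dt_1\cdots dt_n .
\end{align}

\emph{Values and derivatives at a point.} Let $1\le n\le4$ and $\|\cO_i\|_\diamond\le1$. Use the coordinates $u_1=t_1-\tau$ and $u_i=t_i-t_{i-1}$, in which the ordered times form the positive orthant. Fix a point $u$ of the closed orthant and a multi-index $\theta\in\{0,1\}^n$ with $|\theta|\le2$. We construct an estimator of $\partial_u^\theta F(u)$.

Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$. For $l=0,1$ set $w_l=\sum_{j<M}L_j^{(l)}(0)L_j$, so that $\int_0^1w_l\,q=q^{(l)}(0)$ for every polynomial $q$ of degree less than $M$. From $|L_j|\le\sqrt{2j+1}$ and $|L_j'(0)|=j(j+1)\sqrt{2j+1}$ we get $|w_l|\le M^4$. Take
\begin{align}
f(u+u')=\prod_ih^{-1-\theta_i}w_{\theta_i}(u_i'/h)\quad\text{for }u'\in[0,h]^n ,
\end{align}
and $f=0$ elsewhere. This cube lies in the orthant, and on it each time $t_i$ moves forward by at most $4h<1$. We have $|f|\le M^{16}h^{-6}$ and $\int|f|\le M^{16}h^{-2}$.

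Integrating $f$ against the Taylor polynomial of $F$ at $u$ of total degree $M-1$ gives exactly $\partial_u^\theta F(u)$. By Lemma~\ref{lem:reg} and $M!\ge(M/e)^M$, the remainder on the cube is at most
\begin{align}
\frac{(16h)^M(C_0\Lambda M^{\sigma+1})^M}{M!}\le(16eC_0h\Lambda M^\sigma)^M=e^{-M}.
\end{align}
Equation~\eqref{eq:mecke} therefore gives $|\E(\Psi S_f)-\partial_u^\theta F(u)|\le\beta'$.

Only rings of clock $a_i$ in a window of length $4h$ can serve as $e_i$. The total number $\mathcal N$ of such rings is independent of $\cF_\tau$ and is Poisson distributed with mean at most $16h\nu\le\nu$. The sum \eqref{eq:Sf} has at most $\mathcal N(\mathcal N-1)\cdots(\mathcal N-n+1)$ nonzero terms. This count vanishes unless $\mathcal N\geq n$, so its second moment is at most $\sum_{j\ge n}j^{2n}\nu^j/j!\le C\nu^n$. Hence $\E(|S_f|^2|\cF_\tau)\le C\nu^{-n}M^{32}h^{-12}\le v_*$.

\emph{The matrix entries.} For $G_{00}=\av1$ we take $\hat\Theta=1$. Every other entry in Eq.~\eqref{eq:matrices} is an average of quantities $\partial_u^\theta F(u)$, with weights of modulus at most one. The average is over the times in the $Z_p$ and over the maps $\cU$ in the probes.

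To see this, note that a probe differentiates with respect to the gap between its two insertions while the later times stay fixed. The derivative in the corresponding coordinate $u_i$ shifts the later times as well. The two derivatives agree at zero gap, because there the correlator averaged over $\cU$ vanishes identically, by $\Pi_a(\id)=0$.

We define $\hat\Theta$ as the same average of the estimators $S_f$. The bias bound is preserved by the triangle inequality, and the second-moment bound by convexity. For each tuple of rings, the average over times is an integral of piecewise polynomials of degree $O(M)$ in at most two variables. So $\hat\Theta$ can be computed in time polynomial in $M$ and the number of rings. \qed

\section{Lower bounds}\label{app:lower}

Both bounds use $\cL_S=0$ and classical noise. Let $\varphi(t)=\exp[1-1/(1-t^2)]$ for $|t|<1$, and $\varphi(t)=0$ otherwise. This standard bump function satisfies $|\varphi^{(m)}|\le C^{m+1}(m!)^2$. Define
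\begin{align}
K_\vartheta(t)=e^{-|t|}+\vartheta\big[\varphi(t-T)+\varphi(t+T)\big].
\end{align}
Its spectrum is $S_\vartheta(\omega)=2/(1+\omega^2)+2\vartheta\hat\varphi(\omega)\cos\omega T$. Since $\hat\varphi$ decays rapidly, there is an absolute constant $\vartheta_0>0$ such that
\begin{align}\label{eq:ratio}
\tfrac12S_0\le S_\vartheta\le\tfrac32S_0\qquad\text{for }0\le\vartheta\le\vartheta_0 .
\end{align}
So $K_\vartheta$ is a covariance. It satisfies Eq.~\eqref{eq:A2} with $\sigma=2$ and a constant $\Lambda_0$ independent of $T$, and $K_\vartheta(T)-K_0(T)=\vartheta$. We set $\epsilon_0=\vartheta_0/3$.

\subsection{Proof of Proposition~\ref{prop:lower}}

Couple each qubit through its Pauli $Z$ operator to an independent Gaussian process. One uniformly random qubit has kernel $K_{3\epsilon}$, and the others have $K_0$. A successful protocol identifies this qubit with probability at least $2/3$. The output of any protocol is obtained by a fixed channel from the noise trajectories of its runs on $[0,T']$. Let $\mathsf D$ be the relative entropy of one trajectory with kernel $K_{3\epsilon}$ with respect to one with kernel $K_0$. The mutual information between the special qubit and all trajectories is at most $N_S\mathsf D$, as one sees by comparing with the law in which all qubits have $K_0$. Data processing and Fano's inequality give
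\begin{align}
N_S\,\mathsf D\ge\tfrac23\log N-\log2\ge\tfrac13\log N .
\end{align}

Let $\mathsf C_\vartheta$ be the covariance operator on $[0,T']$, and let $\mathsf R=\mathsf C_0^{-1/2}(\mathsf C_{3\epsilon}-\mathsf C_0)\mathsf C_0^{-1/2}$. By Eq.~\eqref{eq:ratio}, $\|\mathsf R\|\le1/2$. The formula for the relative entropy of centered Gaussian measures gives
\begin{align}
\mathsf D=\tfrac12\tr[\mathsf R-\log(1+\mathsf R)]\le\|\mathsf R\|_{\rm HS}^2 .
\end{align}
The Hilbert--Schmidt norm of $\mathsf R$ equals the norm of the function $(t,s)\mapsto\delta K(t-s)$ in $\mathcal H\otimes\mathcal H$, where $\delta K=K_{3\epsilon}-K_0$ and $\mathcal H$ is the Cameron--Martin space of $K_0$ \cite{bogachev1998}. The kernel $K_0$ is that of an Ornstein--Uhlenbeck process, for which
\begin{align}
\|f\|_{\mathcal H}^2=f(0)^2+\frac12\int_0^{T'}(f'+f)^2\le C\int_0^{T'}(f^2+f'^2).
\end{align}
Consequently
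\begin{align}
\mathsf D\le C\int_{[0,T']^2}\big(|\delta K|^2+2|\delta K'|^2+|\delta K''|^2\big)(t-s)\,dt\,ds\le C\epsilon^2(T'-T+1),
\end{align}
because the integrand is supported on a set of area at most $4(T'-T+1)$. \qed

\subsection{Proof of Proposition~\ref{prop:gates}}

Couple the three Pauli operators of the qubit to independent processes with kernel $K_\vartheta$, collected in a vector $\alpha(t)\in\mathbb R^3$. Between gates the Bloch vector obeys $\dot v=2\alpha\times v$. A successful protocol distinguishes $\vartheta=0$ from $\vartheta=\vartheta_0$ with probability at least $2/3$.

The two kernels agree on $[1-T,T-1]$, so a run of duration at most $T-1$ has the same law in both cases. We show that every longer run ends with a mean Bloch vector of length at most $2e^{-cT}$ in both cases. The two outcome distributions of any run are then within total variation distance $2e^{-cT}$. These distances add over adaptively chosen runs, so $2N_Se^{-cT}\ge1/3$, which is the claim.

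\emph{Gate-free intervals.} Fix the gates of the run. Let $n=\lfloor T-1\rfloor\ge T/2$ and $d=\min\{1/(8\Gamma+1),1/3072\}$. At least $3n/4$ of the $n$ unit intervals of $[0,n]$ contain at most $8\Gamma$ gates. In each of them choose an open gate-free interval $I_i$ of length $d$. Let $f_i\geq0$ be the translate to $I_i$ of a fixed smooth bump, normalized by $\int(f_i^2+f_i'^2)=1$. The number $\bar f=\int f_i>0$ depends only on $\Gamma$.

The $f_i$ are orthonormal in the Cameron--Martin space of $\frac12e^{-|t|}$ on the real line, whose squared norm is $\int(f^2+f'^2)$. By Bessel's inequality and Eq.~\eqref{eq:ratio}, the function $K_\vartheta(t-s)-\sum_if_i(t)f_i(s)$ is a covariance. We can therefore write
\begin{align}
\alpha(t)=\xi(t)+\sum_ig_if_i(t),
\end{align}
where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^3$ and $\xi$ is an independent centered Gaussian process.

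On $[0,n]$ the covariance operator of $\xi$ has norm at most $3$ and trace at most $3n$. Diagonalizing it gives $\E\exp(\frac1{12}\int_0^n|\xi|^2)\le e^{n/2}$. Hence $\int_0^n|\xi|^2\le12n$ except with probability $e^{-n/2}$. In that event at most $n/4$ unit intervals have $\int|\xi|^2>48$. So at least $n/2$ of the $I_i$ satisfy $\int_{I_i}|\xi|\le\sqrt{48d}\le1/8$. Call these intervals good.

\emph{Contraction on a good interval.} Fix $\xi$, and let $O(g)$ be the rotation across a good interval $I_i$ when $g_i=g$. Its first and second derivatives along unit directions in $g$ have norm at most $2\bar f$ and $4\bar f^2$. Given a unit vector $v$, choose a unit vector $e\perp v$. The derivative of $O(g)v$ at $g=0$ in the direction $e$ is
\begin{align}
2\,O(0)\Big[\Big(\int f_i(t)\,O_t^{-1}e\,dt\Big)\times v\Big],
\end{align}
where $O_t$ is the rotation from the start of $I_i$ to time $t$ at $g=0$. Since $|O_t^{-1}e-e|\le2\int_{I_i}|\xi|\le1/4$, this derivative has length at least $3\bar f/2$. Taylor's theorem gives
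\begin{align}
\big|O(e/4\bar f)v-O(0)v\big|\ge\tfrac38-\tfrac18=\tfrac14 .
\end{align}
It follows that $|O(g)v-O(g')v|\ge1/8$ whenever $g$ and $g'$ lie within $1/32\bar f$ of $e/4\bar f$ and of $0$, respectively. For independent standard Gaussians $g,g'$ this has a probability $p>0$ that depends only on $\Gamma$. Therefore
\begin{align}
|\E\,O(g)v|^2=1-\tfrac12\E|O(g)v-O(g')v|^2\le1-p/128 .
\end{align}

Given $\xi$, each $g_i$ affects only its own interval. The evolution averaged over the $g_i$ is thus a product of matrices of norm at most one, in which each good interval contributes a factor of norm at most $(1-p/128)^{1/2}$. Averaging over $\xi$, the final Bloch vector has length at most $e^{-n/2}+(1-p/128)^{n/4}\le2e^{-cT}$. \qed

\end{document}
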